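\documentclass[a4paper,11pt]{article}

\usepackage{times}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\providecommand{\cov}{\mathrm{cov}}
\providecommand{\tr}{\mathrm{tr}}
\providecommand{\vol}{\mathrm{vol}}
\providecommand{\cG}{\mathcal{G}}
\providecommand{\cS}{\mathcal{S}}
\providecommand{\cK}{\mathcal{K}}
\providecommand{\cN}{\mathcal{N}}
\providecommand{\cE}{\mathcal{E}}

\begin{document}

\title{A high breakdown scatter matrix that preserves conditional independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In a Gaussian graphical model, conditional independence can be read from the zeros of the inverse covariance matrix. For general distributions this
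fails, both for the covariance matrix and for its usual robust substitutes. Nordhausen and Tyler showed that symmetrized scatter matrices keep the
zeros in a linear model with independent errors, and left the general case open. We construct an affine equivariant scatter functional with breakdown
point $1/2$ for which conditional independence implies a zero partial correlation. The result covers every distribution with an almost everywhere
continuous density, and assumes no linearity, symmetry, positivity or moments. For Gaussian copulas and for totally positive densities the functional
gives the exact graph and the signs of its edges. In regression, its plug-in slope lies in every dimension reduction subspace, without a linearity
condition on the design. A kernel version estimates the zeros consistently and has the largest possible finite sample breakdown point. Two
counterexamples show that no functional preserving conditional independence can be weakly continuous, and that some condition on the density is necessary.\\

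\noindent \textbf{Keywords}: Affine equivariance; Breakdown point; Conditional independence; Graphical model; Observational regression; Scatter matrix.
\end{abstract}

\section{Introduction} \label{Section-Intro}

Let $x=(x_1,\ldots,x_p)^T$ have a nonsingular covariance matrix with inverse $\cov(x)^{-1}=\{\sigma^{jk}\}$, and let $x_{-jk}$ collect the components
other than $x_j$ and $x_k$. The partial correlation
\[
-\sigma^{jk}\big/\sqrt{\sigma^{jj}\sigma^{kk}}
\]
is the standard summary of the dependence between $x_j$ and $x_k$ that $x_{-jk}$ does not account for. Its use rests on the following classical facts.

\begin{lemma} \label{NormalProp}
Let $x$ have a nonsingular normal distribution with density $f$.
\begin{enumerate}
\item If $x_j \perp x_k \mid x_{-jk}$, then $\sigma^{jk}=0$.
\item The partial correlation has the sign of the interaction $\partial_j\partial_k \log f$.
\item If one component depends on the vector $z$ of the others only through $B^Tz$, then the slope of its linear regression on $z$ lies in the column space of $B$.
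\end{enumerate}
\end{lemma}

Normality is important here. If $x_3,e_1,e_2$ are independent standard normal variables, then $x_1=x_3^2+e_1$ and $x_2=x_3^2+e_2$ are conditionally
independent given $x_3$, but their partial correlation is $2/3$. \citet{Baba} discuss when the two notions agree. Moreover, a single outlier can
create or destroy any partial correlation.

Robust graphical modeling has mostly addressed the second difficulty. \citet{FinegoldDrton} use a $t$-likelihood, and \citet{VogelFried} plug in a
robust scatter matrix. Both work with elliptical distributions, among which only the normal has conditionally independent components
\citep[see][]{RossellZwiernik}. Rank methods \citep{LiuEtAl} extend the first two properties to Gaussian copulas, but depend on that model and are not
affine equivariant. \citet{NordhausenTyler} asked when conditional independence makes a robust plug-in partial correlation vanish. They proved that it
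does for symmetrized scatter matrices if $(x_j,x_k)^T=Ax_{-jk}+\epsilon$, where $x_{-jk}$ and the two errors are mutually independent, and they left
the general question open. For another property they raised, additivity, \citet{Virta} has shown that no weakly continuous scatter functional can stand
in for the covariance matrix.

Some matrices built from the density are known to have the right zeros. One is the Fisher information for location \citep{LindsayYao}, and the Hessian
scores of \citet{MorrisonEtAl} are related to it. The information requires a smooth density, and an arbitrarily small cluster of tightly packed outliers
makes it arbitrarily large. Another is the precision matrix of a variational Gaussian approximation, which is an average of the Hessian of $-\log f$
\citep{OpperArchambeau}. This requires a density that is positive on all of $\mathbb{R}^p$, and when $f$ is far from normal the approximation may prefer
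a small normal cluster of outliers to the bulk of the data.

In this paper we show that the question of \citet{NordhausenTyler} has a positive answer without any model assumption, provided the scatter matrix is
suitably chosen, and that nothing need be given up in breakdown point. The idea is to look for a large ellipsoid such that the translates of the
distribution by the points of the ellipsoid still overlap, with overlap measured by a geometric mean. Section~\ref{Section-scatter} fixes the notation.
Section~\ref{Section-CI} gives two counterexamples, which delimit what can be hoped for, followed by the construction and the main result,
Theorem~\ref{Main}. The other two properties in Lemma~\ref{NormalProp} are taken up for graphical models (section~\ref{Section-graphical}) and for
observational regression (section~\ref{Section-ObsReg}). Estimation is treated in section~\ref{Section-Comp}. The appendix contains the proofs.

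\section{Scatter matrices and breakdown} \label{Section-scatter}

We write $V(x)$ and $V(G)$ interchangeably when $x$ has distribution $G$.

\begin{definition} \label{ScatterDef}
A scatter functional assigns to each member of an affine invariant class of distributions on $\mathbb{R}^p$ a symmetric positive definite matrix,
in such a way that
\[
V(Ax+b)=AV(x)A^T
\]
for all nonsingular $A$ and all $b$. With $V(x)^{-1}=\{v^{jk}\}$, its partial pseudo-correlations are
$\rho_{jk\cdot}(V(x))=-v^{jk}/\sqrt{v^{jj}v^{kk}}$.
\end{definition}

Robustness is measured in the gross error model. Let $\cN_\varepsilon(F)$ consist of the distributions $(1-\varepsilon)F+\varepsilon H$, where $H$ is arbitrary.

\begin{definition} \label{BreakDef}
The breakdown point of $V$ at $F$ is the supremum of those $\varepsilon$ for which $V$ is defined on $\cN_\varepsilon(F)$ and its eigenvalues are
bounded away from zero and infinity there.
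\end{definition}

No scatter functional has a breakdown point above $1/2$. Indeed, the equal mixture of the distributions of $x$ and $tx$ is a $50\%$ contamination of
both, and $t$ can be taken arbitrarily large.

Some continuity of the distribution is needed for our question to make sense. If $x$ has finite support, then in almost every coordinate system
$x_{-jk}$ determines $x$, and so every pair is conditionally independent when $p\ge3$. The following mild condition turns out to be enough. Throughout,
$g$ denotes the Lebesgue density of the absolutely continuous part of $G$.

\begin{definition} \label{RegDef}
Let $\Omega(G)$ be the union of the open balls on which $\log g$ is integrable, and let $m(G)=\int_{\Omega(G)}g$. We call $G$ regular if $m(G)=1$,
and we let $\cG=\{G: m(G)>1/2\}$.
\end{definition}

Any distribution with an almost everywhere continuous density is regular, since $\log g$ is bounded near a point of continuity at which $g>0$. Thus
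jumps, poles, bounded or disconnected supports and arbitrarily heavy tails are all allowed. The class $\cG$ is affine invariant. It contains
$\cN_\varepsilon(F)$ whenever $F$ is regular and $\varepsilon<1/2$, because then $\log\{(1-\varepsilon)f\}\le\log g\le g$, where $f$ is the density
of $F$, and so $m(G)\ge1-\varepsilon$.

\section{Conditional independence} \label{Section-CI}

The property we are after is the conditional counterpart of the joint and block independence properties studied by \citet{NordhausenTyler}.

\begin{definition} \label{CIDef}
A scatter functional $V$ has the conditional independence property if $\rho_{jk\cdot}(V(x))=0$ whenever $V(x)$ is defined and $x_j\perp x_k\mid x_{-jk}$.
\end{definition}

\subsection{Counterexamples} \label{Counter}

Standard robust scatter functionals are weakly continuous at the normal distribution. For M-functionals and their symmetrized versions see
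\citet{DuembgenEtAl}. The first counterexample shows that all such functionals lack the conditional independence property, and by the widest possible
margin. It hides a common factor in the fine digits of a conditioning variable, a device used by \citet{ShahPeters} for the testing problem.

\begin{theorem} \label{NoWeak}
Let $p\ge3$, and let $W$ be a scatter functional which is defined at the regular distributions and is weakly continuous at the normal distribution.
For each $a\in(-1,1)$ there is a sequence of regular distributions with positive densities and with $x_1\perp x_2\mid x_{-12}$ along which
$\rho_{12\cdot}(W(x))\to a$.
\end{theorem}

The second counterexample shows that a functional which does have the property cannot resist contamination that cuts fine holes into the density.

\begin{theorem} \label{NoTV}
Let $p\ge3$ and $0<\varepsilon<1$. There are regular distributions $G_1,G_2,\ldots$, all within total variation distance $\varepsilon$ of $N_p(0,I_p)$,
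such that the condition number of $W(G_n)$ tends to infinity for every scatter functional $W$ which is defined at the regular distributions and has the
conditional independence property. Moreover, all $G_n$ belong to $\cN_\varepsilon(F)$ for a single absolutely continuous $F$.
\end{theorem}

So a high breakdown point cannot be had in total variation neighborhoods, nor in the gross error model at all absolutely continuous distributions.
We now show that it can be had in the gross error model at all regular ones.

\subsection{The affinity scatter matrix} \label{Section-Affinity}

Let $u$ be uniformly distributed on the unit ball of $\mathbb{R}^p$. For a positive definite $\Sigma$ put $v=\Sigma^{1/2}u$, which is uniform on the
ellipsoid $\cE_\Sigma=\{w: w^T\Sigma^{-1}w\le1\}$. Define
\begin{equation} \label{Mdef}
g_\Sigma(w)=\exp\left\{E\log g(w+v)\right\} \quad \mbox{and} \quad M(\Sigma,G)=\int g_\Sigma(w)\,dw ,
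\end{equation}
with $\exp(-\infty)=0$. The expectation exists in $[-\infty,\infty)$ because $\log g\le g$, and Jensen's inequality gives $0\le M\le1$. The map
$g\mapsto g_\Sigma$ is the nonlinear smoother used by \citet{EggermontLaRiccia} in density estimation. The number $M(\Sigma,G)$ is a continuous version
of the affinity of several distributions \citep{Matusita}, applied to the translates of $G$ by the points of $\cE_\Sigma$.

Although $M$ is defined through a density, it is an infimum of linear functionals of $G$. For a measurable function $\psi$ bounded away from zero and
infinity, define $\psi_\Sigma$ as in (\ref{Mdef}) and let
\[
J(\psi,\Sigma,G)=\int \frac{E\,\psi_\Sigma(w-v)}{\psi(w)}\,G(dw).
\]

\begin{lemma} \label{MProp}
The affinity has the following properties.
\begin{enumerate}
\item $M(A\Sigma A^T,Ax+b)=M(\Sigma,x)$ for all nonsingular $A$ and all $b$.
\item $M(\Sigma,G)=\inf_\psi J(\psi,\Sigma,G)$, and the infimum is unchanged if $\psi$ is required to be continuous.
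\item $M$ is jointly upper semicontinuous in $\Sigma$ and $G$, with the weak topology for $G$.
\item $M(\Sigma,G)\ge(1-\varepsilon)M(\Sigma,F)$ for $G\in\cN_\varepsilon(F)$, and $M(\Sigma,G*Q)\ge M(\Sigma,G)$ for every distribution $Q$.
\item $\liminf_{t\downarrow0}M(tI_p,G)\ge m(G)$.
\item Given $\beta>1/2$ and $R>0$, there is an $L$ such that $M(\Sigma,G)\le1/2$ whenever $G(\|w\|\le R)\ge\beta$ and $\lambda_{\max}(\Sigma)\ge L$.
\end{enumerate}
\end{lemma}

We now weigh the size of the ellipsoid against the excess of the affinity over one half:
\begin{equation} \label{Crit}
\Gamma(\Sigma,G)=\det(\Sigma)^{1/p}\left\{M(\Sigma,G)-\tfrac12\right\}.
\end{equation}
Let $\cS(G)$ be the set of positive definite maximizers of $\Gamma(\cdot,G)$. Let $t_0\approx0.315$ solve $(1-t)e^{-t}=1/2$, and put $c_p=p/\{2(p+2)t_0\}$.

\begin{lemma} \label{Exist}
For $G\in\cG$ the set $\cS(G)$ is nonempty and compact. It is a single point if $G$ has a log-concave density, and that point is $\Lambda/c_p$ if $G=N_p(\mu,\Lambda)$.
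\end{lemma}

As with other high breakdown criteria, there may be several maximizers in general. The following rule for breaking ties respects both affine
equivariance and zeros in the inverse.

\begin{definition} \label{VDef}
For $G\in\cG$ let $\cK(G)$ be the convex hull of $\{(c_p\Sigma)^{-1}:\Sigma\in\cS(G)\}$. The affinity scatter matrix is $V_{AFF}(G)=K^{-1}$, where $K$
is the element of $\cK(G)$ with the largest determinant.
\end{definition}

This element is unique, since $\cK(G)$ is a compact convex set of positive definite matrices and $\log\det$ is strictly concave. When (\ref{Crit}) has
a single maximizer $\Sigma$, we simply have $V_{AFF}=c_p\Sigma$. Our main result is the following.

\begin{theorem} \label{Main}
In every dimension $p\ge2$, $V_{AFF}$ is a scatter functional on $\cG$ which equals the covariance matrix at normal distributions. Furthermore:
\begin{enumerate}
\item It has the conditional independence property. In fact, if $x\sim G\in\cG$ and $x_j\perp x_k\mid x_{-jk}$, then $K_{jk}=0$ for every $K\in\cK(G)$.
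\item Its breakdown point is $1/2$ at every regular distribution $F$.
\item If $F$ is regular, then the distance from $V_{AFF}(G)^{-1}$ to $\cK(F)$ tends to zero as $\varepsilon\to0$, uniformly over $G\in\cN_\varepsilon(F)$.
\end{enumerate}
\end{theorem}

The reason behind part 1 is short. Under conditional independence, $\log g$ is the sum of a function not involving $x_j$ and a function not involving
$x_k$. The two corresponding marginal distributions of $v$ do not depend on the entry $\Sigma_{jk}$, and hence neither does $M$. That entry is therefore
chosen to maximize the determinant alone, which puts a zero in the inverse, as in the covariance selection of \citet{Dempster}. The breakdown point
comes from the threshold $1/2$ in (\ref{Crit}). A majority of the mass can lift the affinity above this threshold when the ellipsoid is small, and a
minority cannot keep it there when the ellipsoid is long.

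Two components from different independent blocks are conditionally independent given all the others. Thus the property for which
\citet{NordhausenTyler} recommend symmetrization is included.

\begin{corollary} \label{Block}
If $x\sim G\in\cG$ consists of independent blocks, then $V_{AFF}(x)$ is block diagonal.
\end{corollary}

\begin{remark}
The proof of part 1 uses only the factorization of $g$. Hence the zeros implied by a regular $F$ remain exact at $(1-\varepsilon)F+\varepsilon H$
whenever $\varepsilon<1/2$ and $H$ is singular, for instance a point mass or a distribution on a hyperplane.
\end{remark}

\section{Graphical models} \label{Section-graphical}

Recall that $x$ is pairwise Markov with respect to an undirected graph if $x_j\perp x_k\mid x_{-jk}$ for all nonadjacent $j$ and $k$. By
Theorem~\ref{Main}, the normal distribution with covariance matrix $V_{AFF}(x)$ is then pairwise Markov with respect to the same graph. For nonsingular
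normal distributions the pairwise Markov property implies the global one \citep[Chapter 3]{Lauritzen}. So every constraint that the graph places on a
Gaussian covariance matrix holds for the affinity scatter matrix.

\begin{corollary} \label{Global}
Let $x\sim G\in\cG$ be pairwise Markov with respect to a graph, and let $V=V_{AFF}(x)$. If the vertex set $C$ separates $A$ from $B$, then
$V_{AB}=V_{AC}V_{CC}^{-1}V_{CB}$.
\end{corollary}

No scatter functional can satisfy the converse of Definition~\ref{CIDef} in general, since any $x$ can be transformed linearly so that $V(x)=I_p$.
There is a converse, though, when the interaction does not change sign. Here $\partial_j\partial_k\log g$ is understood as a generalized derivative,
so that no smoothness is assumed. If it is nonnegative, then it is a locally finite measure.

\begin{theorem} \label{Sign}
Let $D$ be a product of open intervals, bounded or not. Suppose $x\sim G$ has a density $g$ which vanishes outside $D$, that $\log g$ is locally
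integrable on $D$, and that $\nu=\partial_j\partial_k\log g\ge0$ on $D$ for some $j\ne k$. Then $K_{jk}\le0$ for all $K\in\cK(G)$, and so
$\rho_{jk\cdot}(V_{AFF}(x))\ge0$. The inequalities are strict if $\nu$ gives positive mass to every nonempty open subset of $D$, or if $D=\mathbb{R}^p$
and $\nu\ne0$.
\end{theorem}

Changing the sign of $x_j$ gives the corresponding statement for $\nu\le0$. Two well studied families are covered.

\begin{corollary} \label{Exact}
\mbox{}
\begin{enumerate}
\item Let $h_1,\ldots,h_p$ be continuously differentiable maps of open intervals onto $\mathbb{R}$ with positive derivatives, and let
$(h_1(x_1),\ldots,h_p(x_p))^T\sim N_p(0,\Theta^{-1})$. Then $V_{AFF}(x)^{-1}$ and $\Theta$ have the same zeros and the same signs.
\item Let $x$ have a positive continuous density $g$ on $\mathbb{R}^p$, with $\log g$ supermodular in the $j$th and $k$th arguments. Then
$\rho_{jk\cdot}(V_{AFF}(x))\ge0$, with equality if and only if $x_j\perp x_k\mid x_{-jk}$.
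\end{enumerate}
\end{corollary}

The second part applies to all pairs when $g$ is multivariate totally positive of order two \citep{KarlinRinott}. In both families, then, the nonzero
entries of $V_{AFF}(x)^{-1}$ give exactly the conditional independence graph. By part 3 of Theorem~\ref{Main}, a fixed threshold on the partial
pseudo-correlations still gives this graph throughout a sufficiently small gross error neighborhood.

\section{Observational regression through scatter matrices} \label{Section-ObsReg}

Now let $z=(x^T,y^T)^T$ consist of $p$ random explanatory variables and $q$ responses. The plug-in slope is $V_{xx}^{-1}V_{xy}$, formed from the blocks
of a scatter matrix $V(z)$. \citet{NordhausenTyler} showed that it equals the true slope in the linear model with independent errors whenever $V$ has
the block independence property. By Corollary~\ref{Block}, this applies to $V_{AFF}$.

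Suppose instead that we only know that $y\perp x\mid B^Tx$ for some matrix $B$ of full column rank. This allows unknown link functions and
heteroscedastic errors. The least squares slope is known to lie in the column space of $B$ when $E(x\mid B^Tx)$ is linear \citep{LiDuan}, a condition
which asymmetric designs typically violate. Average derivative methods \citep{Stoker} avoid this condition by using derivatives of the design density.
The affinity scatter matrix avoids it without derivatives, and its slope inherits the breakdown point $1/2$.

\begin{theorem} \label{Regression}
Let $z$ have a distribution in $\cG$, let $V=V_{AFF}(z)$, and suppose that $y\perp x\mid B^Tx$.
\begin{enumerate}
\item The columns of $V_{xx}^{-1}V_{xy}$ lie in the column space of $B$.
\item Suppose also that $q=1$, that $B=\beta$ has one column, that $z$ has a positive continuous density on $\mathbb{R}^{p+1}$, and that the
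conditional distributions of $y$ given $\beta^Tx=t$ have a nondecreasing likelihood ratio. Then $V_{xx}^{-1}V_{xy}$ is a positive multiple of $\beta$,
unless $y$ is independent of $x$.
\end{enumerate}
\end{theorem}

\section{Estimation and computational aspects} \label{Section-Comp}

An empirical distribution has no density, and Theorem~\ref{NoWeak} rules out obtaining consistency from weak continuity. We therefore smooth the data
first. Let $G_n$ be the empirical distribution of a sample of size $n$, let $S_n$ be a preliminary affine equivariant scatter statistic, and let
$b_n>0$ be a bandwidth. Let $\zeta$ have the spherical Cauchy density, proportional to $(1+\|w\|^2)^{-(p+1)/2}$, and let $Q_n$ be the distribution of
$b_nS_n^{1/2}\zeta$ for the observed $S_n$. Define
\[
\hat G_n=G_n*Q_n \quad \mbox{and} \quad \hat V_n=V_{AFF}(\hat G_n).
\]
Since $\hat G_n$ is regular, $\hat V_n$ is well defined, and it is affine equivariant. The heavy tails of the kernel keep the logarithm of the estimated
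density under control where the data are sparse. We call a set of matrices \emph{bounded} if their eigenvalues are bounded away from zero and infinity.

\begin{theorem} \label{Estim}
\mbox{}
\begin{enumerate}
\item Fix a sample and an integer $\ell<n/2$. If $S_n$ stays bounded when any $\ell$ observations are replaced by arbitrary points, then so does $\hat V_n$.
\item Let the observations be independent with distribution $G\in\cG$. Suppose that almost surely the sequence $S_n$ is eventually bounded, that
$b_n\to0$, and that $nb_n^{p+1}/\log n\to\infty$. Then the distance from $\hat V_n^{-1}$ to $\cK(G)$ tends to zero almost surely.
\end{enumerate}
\end{theorem}

Thus $\rho_{jk\cdot}(\hat V_n)\to0$ for every conditionally independent pair, the strict signs in Theorem~\ref{Sign} are eventually estimated
correctly, and $\hat V_n\to V_{AFF}(G)$ whenever (\ref{Crit}) has a single maximizer. No smoothness of $G$ is needed, and $S_n$ need not have any
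independence property.

One may take for $S_n$ the minimum volume ellipsoid estimator covering $\lfloor(n+p+1)/2\rfloor$ points. At samples in general position its replacement
breakdown point is $\lfloor(n-p+1)/2\rfloor/n$ \citep{LopuhaaRousseeuw}, the largest possible for an affine equivariant scatter statistic
\citep{Davies}. By part 1, $\hat V_n$ attains the same value. This does not conflict with Theorem~\ref{NoTV}, since the bound in part 1 may depend on
$n$. The same $S_n$ meets the requirement in part 2. Its volume is eventually at most that of a fixed large ball. Also, all sufficiently thin slabs have
$G$-probability uniformly below $1/2$, so its shortest axis is eventually bounded below by the uniform law of large numbers for slabs.

For a given $\Sigma$, the affinity $M(\Sigma,\hat G_n)$ is the mean of $\hat g_\Sigma(w)/\hat g(w)$ over $w\sim\hat G_n$, where $\hat g$ is the kernel
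density, and so it can be evaluated by simulation. No location vector has to be estimated. As for other high breakdown estimators, the optimization is
in general not concave.

\section{Discussion} \label{Section-Discuss}

Whether the plug-in method is valid for graphical models turns out to depend on the scatter matrix rather than on the linearity of the model. One affine
equivariant functional with the maximal breakdown point keeps the zeros of every regular Markov distribution. It also has the block independence
property, and it finds the index in a monotone single index model.

The cost is that the functional is nonparametric in nature, and Theorem~\ref{NoWeak} shows that any functional with the conditional independence
property must likewise respond to the fine structure of the distribution. We have proved consistency only. We have no rate of convergence, limiting
distribution or efficient algorithm, and a $p$-variate kernel estimate should be expected to need large samples unless $p$ is small. Part 2 of
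Lemma~\ref{MProp} suggests another route. The function $J$ is linear in $G$ and is unchanged when $\psi$ is rescaled, so it can be minimized at the
empirical distribution over a structured family of unnormalized densities. It would be of interest to know for which families this gives root-$n$
inference on the edges while keeping a high breakdown point.

\section*{Appendix: Proofs}

Let $\mathbf{e}_j$ denote the $j$th unit vector. For a positive definite $\Sigma$ write
$\Sigma_t=\Sigma+t(\mathbf{e}_1\mathbf{e}_2^T+\mathbf{e}_2\mathbf{e}_1^T)$. This matrix is positive definite for small $|t|$, and the derivative of
$\log\det\Sigma_t$ at $t=0$ is $2(\Sigma^{-1})_{12}$.

\subsection*{Proof of Theorem~\ref{NoWeak}}
Let $x_3,\ldots,x_p,e_1,e_2$ be independent standard normal variables. Let $U_n$ be the fractional part of $nx_3$, let $\tau_n=\Phi^{-1}(U_n)$ with
$\Phi$ the standard normal cdf, and put
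\[
x_1=\sqrt{|a|}\,\tau_n+\sqrt{1-|a|}\,e_1, \qquad x_2=\mathrm{sign}(a)\sqrt{|a|}\,\tau_n+\sqrt{1-|a|}\,e_2 .
\]
The density of $x$ is positive and almost everywhere continuous, and $x_1\perp x_2\mid x_{-12}$. For real $s$ and integer $k\ne0$ we have
$E\exp(isx_3+2\pi ikU_n)=\exp\{-(s+2\pi kn)^2/2\}\to0$. So $(x_3,U_n)$ converges in distribution to a pair of independent variables, the second uniform
on $(0,1)$. Hence $x$ converges in distribution to $N_p(0,\Lambda)$ with $\Lambda=I_p+a(\mathbf{e}_1\mathbf{e}_2^T+\mathbf{e}_2\mathbf{e}_1^T)$. By
equivariance, the value of $W$ there is a multiple of $\Lambda$, for which $\rho_{12\cdot}=a$.

\subsection*{Proof of Theorem~\ref{NoTV}}
Fix $\lambda,\delta,\eta>0$ and let $s(t)=t-\delta\lfloor t/\delta\rfloor$. Let $(x_1,x_2)$ be standard bivariate normal conditioned on the event
\[
A=\left\{\lfloor x_1/\delta\rfloor=\lfloor(x_1-\eta x_2)/\delta\rfloor\right\}.
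\]
Let $e,x_4,\ldots,x_p$ be further independent standard normal variables, and put $x_3=\lambda s(x_1)+e$. The density of $x$ is almost everywhere
continuous. Its total variation distance from $N_p(0,I_p)$ is at most $\lambda\delta$ plus the unconditional probability of the complement of $A$. This
can be made arbitrarily small by choosing first $\delta$ and then $\eta$.

Clearly $x_2\perp x_3\mid x_{-23}$. Define $x'$ by $x_1'=x_1-\eta x_2$, $x_3'=x_3-\lambda\eta x_2$, and $x_j'=x_j$ otherwise. On $A$ we have
$s(x_1')=s(x_1)-\eta x_2$, so that $x_3'=\lambda s(x_1')+e$. Hence also $x_2'\perp x_3'\mid x'_{-23}$. Write $x=Tx'$, so that
$T\mathbf{e}_2=\eta\mathbf{e}_1+\mathbf{e}_2+\lambda\eta\mathbf{e}_3$ and $T\mathbf{e}_3=\mathbf{e}_3$. If $K=W(x)^{-1}$, then $W(x')^{-1}=T^TKT$, and
the two conditional independences give
\[
K_{23}=0 \quad \mbox{and} \quad \eta K_{13}+K_{23}+\lambda\eta K_{33}=0 .
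\]
Thus $-K_{13}/K_{33}=\lambda$, and the condition number of $K$ is at least $\lambda$.

Let $G_n$, with density $g_n$, be such a distribution with $\lambda=n$ and with distance at most $\varepsilon2^{-n}$ from $N_p(0,I_p)$. If $\phi$ is
the standard normal density, then $f_0=\inf_ng_n\ge\phi-\sum_n(\phi-g_n)_+$, so $\int f_0\ge1-\varepsilon$. The density $f=f_0/\int f_0$ satisfies
$g_n\ge(1-\varepsilon)f$ for every $n$, which is the last claim.

\subsection*{Proof of Lemma~\ref{MProp}}
Part 1 follows by a change of variables, since $Av$ is uniform on $\cE_{A\Sigma A^T}$.

For part 2, Jensen's inequality gives $g_\Sigma(w)\le\psi_\Sigma(w)\,E\{(g/\psi)(w+v)\}$. Integrating over $w$ yields
\[
M(\Sigma,G)\le\int\frac{E\,\psi_\Sigma(w-v)}{\psi(w)}\,g(w)\,dw\le J(\psi,\Sigma,G).
\]
For the reverse inequality, let $N$ be a Lebesgue null set carrying the singular part of $G$. For $0<c<C$ put $h=\max(g,c)$, and let $\psi=\min(h,C)$
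off $N$ and $\psi=C$ on $N$. Write $\bar g(w)=E\,g(w+v)$, which is integrable and at most $1/\vol(\cE_\Sigma)$. Then
$\psi_\Sigma\le h_\Sigma\le c+\bar g$. Since $1/\psi\le1/h+1/C$ off $N$ and $1/\psi=1/C$ on $N$,
\[
J(\psi,\Sigma,G)\le\int h_\Sigma(w)\,E\{(g/h)(w+v)\}\,dw+\frac{c+1/\vol(\cE_\Sigma)}{C}.
\]
The integrand is at most $(c+\bar g)\min(1,\bar g/c)\le2\bar g$. It is also at most $h_\Sigma$, which decreases to $g_\Sigma$ as $c\downarrow0$ by
monotone convergence. Letting $C\to\infty$ and $c\downarrow0$, the reverse Fatou lemma gives $\inf_\psi J\le M$. Finally, any $\psi$ is the limit of
continuous functions with the same bounds, almost everywhere with respect to the sum of $G$ and Lebesgue measure. Along such a sequence $J$ converges,
by bounded convergence.

If $\psi$ is continuous, the integrand of $J$ is a bounded continuous function of $(\Sigma,w)$, and so $J$ is continuous in $(\Sigma,G)$. An infimum of
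continuous functions is upper semicontinuous, which proves part 3.

The first inequality in part 4 holds because $g\ge(1-\varepsilon)f$. For the second, let $G^b$ be the translate of $G$ by $b$. By parts 1 and 2,
$J(\psi,\Sigma,G*Q)=\int J(\psi,\Sigma,G^b)\,Q(db)\ge M(\Sigma,G)$ for every $\psi$.

By Lebesgue's differentiation theorem, $g_{tI_p}\to g$ almost everywhere on $\Omega(G)$ as $t\downarrow0$. Fatou's lemma gives part 5.

For part 6, choose $C>1$ with $1/C+1-\beta<1/2$. Let $\psi=C$ on the ball of radius $R$ and $\psi=1$ elsewhere. Then $\psi_\Sigma\le C^\eta$, where
$\eta=\sup_wP(\|w+v\|\le R)$. Projecting onto the longest axis of $\cE_\Sigma$ shows that $\eta\le2Ra_p/\sqrt{\lambda_{\max}(\Sigma)}$, where $a_p$ is
the maximum of the density of the first component of $u$. By part 2, $M(\Sigma,G)\le C^\eta(1/C+1-\beta)$, which is below $1/2$ once
$\lambda_{\max}(\Sigma)$ is large.

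\subsection*{Proof of Lemma~\ref{Exist}}
We begin with an observation that is used repeatedly.
\begin{quote}
(B) For fixed $\beta>1/2$, $R>0$ and $\gamma>0$, the matrices $\Sigma$ such that $\Gamma(\Sigma,G)\ge\gamma$ for some $G$ with $G(\|w\|\le R)\ge\beta$
lie in a compact set of positive definite matrices.
\end{quote}
Indeed, $\Gamma\ge\gamma$ implies $M>1/2$, so $\lambda_{\max}(\Sigma)<L$ by Lemma~\ref{MProp}.6. It also implies $\det(\Sigma)^{1/p}\ge2\gamma$, which
then bounds the smallest eigenvalue from below.

If $G\in\cG$, then $\Gamma(tI_p,G)>0$ for small $t$ by Lemma~\ref{MProp}.5. Since $\Gamma(\cdot,G)$ is upper semicontinuous, (B) shows that $\cS(G)$ is
nonempty and compact.

Let $g$ be log-concave and write $\Sigma=A^2$ with $A$ symmetric and positive definite. The function $E\log g(w+Au)$ is jointly concave in $(w,A)$.
Marginals of log-concave functions are log-concave \citep{Prekopa}, so $\log M(A^2,G)$ is concave in $A$. The function $s\mapsto\log(e^s-1/2)$ is concave
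and increasing, and $\log\det A$ is strictly concave. Hence $\log\Gamma(A^2,G)$ is strictly concave on the convex set where $M>1/2$, and the maximizer is unique.

For $G=N_p(\mu,\Lambda)$, the identity $E(vv^T)=\Sigma/(p+2)$ gives $g_\Sigma=e^{-t}g$ with $t=\tr(\Lambda^{-1}\Sigma)/\{2(p+2)\}$. For fixed $t$ the
determinant is largest at $\Sigma=2(p+2)t\Lambda/p$. It remains to maximize $t(e^{-t}-1/2)$, and the maximum is at $t_0$.

\subsection*{Proof of Theorem~\ref{Main}}
By Lemma~\ref{MProp}.1, $\Gamma(A\Sigma A^T,Ax+b)=|\det A|^{2/p}\,\Gamma(\Sigma,x)$. So $\cS(Ax+b)=A\cS(x)A^T$ and $\cK(Ax+b)=A^{-T}\cK(x)A^{-1}$, and
$V_{AFF}$ is affine equivariant. Its value at normal distributions follows from Lemma~\ref{Exist}.

\emph{Part 1.} We may take $(j,k)=(1,2)$. Write $w=(w_1,w_2,r)$. By conditional independence, $G(dw)=G_0(dr)P_r(dw_1)P'_r(dw_2)$. Take jointly measurable
Lebesgue decompositions of the three factors and multiply out. By Fubini's theorem, every term containing a singular factor is carried by a Lebesgue null
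set. Hence, almost everywhere,
\[
\log g(w)=\alpha(w_1,r)+\alpha'(w_2,r)
\]
for measurable functions $\alpha$ and $\alpha'$ with values in $[-\infty,\infty)$.

The two terms need not be integrable separately, so we truncate them. The fact needed here goes back to \citet{Simons}. Let
$T_n(s)=\max\{-n,\min(s,n)\}$ and $L_n=T_n(\alpha)+T_n(\alpha')$. Since $T_n$ is odd, nondecreasing and 1-Lipschitz, $L_n$ lies between $0$ and $\log g$,
also where $\log g=-\infty$. Moreover $L_n\to\log g$. The positive and negative parts of $L_n$ thus converge to those of $\log g$ without exceeding
them. It follows from Fatou's lemma that, for every $w$ and every positive definite $\Sigma$,
\[
E\,L_n(w+v)\to E\log g(w+v) \quad \mbox{in } [-\infty,\infty).
\]

The characteristic function of $v$ at $\xi$ depends only on $\xi^T\Sigma\xi$. So the distributions of $(v_1,v_3,\ldots,v_p)$ and $(v_2,v_3,\ldots,v_p)$
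are unchanged when $\Sigma$ is replaced by $\Sigma_t$. The same is then true of $E\,L_n(w+v)$ and of its limit. Therefore $M(\Sigma_t,G)=M(\Sigma,G)$
for small $|t|$. If $\Sigma\in\cS(G)$, this common value exceeds $1/2$, so $t=0$ is a local maximum of $\det\Sigma_t$, and $(\Sigma^{-1})_{12}=0$. The zero
is preserved under convex combinations.

\emph{Part 2.} Let $\varepsilon<1/2$. By Lemma~\ref{MProp}.5 there is a $t>0$ with $(1-\varepsilon)M(tI_p,F)>1/2$. By Lemma~\ref{MProp}.4, every
$G\in\cN_\varepsilon(F)$ has
\[
\max_\Sigma\Gamma(\Sigma,G)\ge\gamma:=t\left\{(1-\varepsilon)M(tI_p,F)-\tfrac12\right\}>0 .
\]
Choose $R$ with $\beta:=(1-\varepsilon)F(\|w\|\le R)>1/2$. By (B), the sets $\cS(G)$, $G\in\cN_\varepsilon(F)$, lie in one compact set of positive
definite matrices. Hence so do the sets $\cK(G)$ and the matrices $V_{AFF}(G)$.

\emph{Part 3.} We prove a more general statement, which is needed again below.
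\begin{quote}
(C) Let $G,G_1,G_2,\ldots\in\cG$. If $G_n\to G$ weakly and $\liminf_nM(\Sigma,G_n)\ge M(\Sigma,G)$ for some $\Sigma\in\cS(G)$, then the distance from
$V_{AFF}(G_n)^{-1}$ to $\cK(G)$ tends to zero.
\end{quote}
For large $n$ we have $\Gamma(\Sigma,G_n)\ge\Gamma(\Sigma,G)/2>0$. By tightness and (B), the sets $\cS(G_n)$ then lie in a fixed compact set of positive
definite matrices. Suppose $\Sigma^{(n)}\in\cS(G_n)$ converges to $\Sigma^*$ along a subsequence. By Lemma~\ref{MProp}.3, along this subsequence
\[
\Gamma(\Sigma^*,G)\ge\limsup\Gamma(\Sigma^{(n)},G_n)\ge\liminf\Gamma(\Sigma,G_n)\ge\Gamma(\Sigma,G),
\]
so $\Sigma^*\in\cS(G)$. Hence the distance from $(c_p\Sigma')^{-1}$ to $\cK(G)$ tends to zero uniformly over $\Sigma'\in\cS(G_n)$. The distance to a convex
set is a convex function, so the same holds uniformly over $\cK(G_n)$. This proves (C).

If $G_n\in\cN_{\varepsilon_n}(F)$ and $\varepsilon_n\to0$, then (C) applies with $G=F$, by Lemma~\ref{MProp}.4. This gives part 3.

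\subsection*{Proof of Theorem~\ref{Sign}}
Take $(j,k)=(1,2)$ and note that $G$ is regular. Let $\Sigma\in\cS(G)$, and put $A_t=\Sigma_t^{1/2}$, $v_t=A_tu$ and
\[
q_t(s)=\frac{(1-s^T\Sigma_t^{-1}s)_+}{2\,\vol(\cE_{\Sigma_t})}, \qquad s\in\mathbb{R}^p .
\]
We use an elliptical form of Plackett's identity \citep[cf.][]{JoagDevEtAl}. The density of $v_t$ at $s$, multiplied by $s$, equals
$-\Sigma_t\nabla q_t(s)$. For a smooth function $\varphi$, integration by parts therefore gives
\begin{eqnarray*}
\frac{d}{dt}E\,\varphi(w+v_t) &=& E\left\{\nabla\varphi(w+v_t)^T\dot A_tA_t^{-1}v_t\right\}
 \;=\; \int\tr\left\{\dot A_tA_t\nabla^2\varphi(w+s)\right\}q_t(s)\,ds \\
 &=& \int\partial_1\partial_2\varphi(w+s)\,q_t(s)\,ds ,
\end{eqnarray*}
where the last step uses $\dot A_tA_t+A_t\dot A_t=\mathbf{e}_1\mathbf{e}_2^T+\mathbf{e}_2\mathbf{e}_1^T$.

The smallest closed box containing $w+\cE_{\Sigma_t}$ depends only on the diagonal of $\Sigma_t$, and so not on $t$. Let $D'$ be the set of $w$ for which
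this box lies in $D$. Then $g_{\Sigma_t}>0$ on $D'$, and $g_{\Sigma_t}=0$ almost everywhere off $D'$. As $M(\Sigma,G)>1/2$, the set $D'$ has positive
measure. For $w\in D'$, apply the identity to mollifications of $\log g$, integrate in $t$ and pass to the limit. For small $t>0$ this gives
\[
\log g_{\Sigma_t}(w)-\log g_\Sigma(w)=\int_0^t\int q_\tau(s-w)\,\nu(ds)\,d\tau\ge0 .
\]
By Fatou's lemma,
\[
\liminf_{t\downarrow0}\frac{M(\Sigma_t,G)-M(\Sigma,G)}{t}\ge\kappa:=\int_{D'}g_\Sigma(w)\int q_0(s-w)\,\nu(ds)\,dw\ge0 .
\]
On the other hand, $\Gamma(\Sigma_t,G)\le\Gamma(\Sigma,G)$ means that
\[
M(\Sigma_t,G)-\tfrac12\le\left\{M(\Sigma,G)-\tfrac12\right\}\left(\frac{\det\Sigma}{\det\Sigma_t}\right)^{1/p}.
\]
Together these yield $\kappa\le-(2/p)\{M(\Sigma,G)-1/2\}(\Sigma^{-1})_{12}$. Hence $(\Sigma^{-1})_{12}\le0$. Under either of the additional assumptions
$\kappa>0$, and the inequality is strict. Both conclusions pass to convex combinations.

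\subsection*{Proof of Corollary~\ref{Exact}}
In part 1, $\log g$ is continuous on the product of the intervals and $\partial_j\partial_k\log g=-\Theta_{jk}h_j'h_k'$ for $j\ne k$. If
$\Theta_{jk}=0$, then $x_j\perp x_k\mid x_{-jk}$ and Theorem~\ref{Main} applies. Otherwise Theorem~\ref{Sign} applies, after a sign change of $x_j$ if
$\Theta_{jk}>0$. In part 2, supermodularity gives $\nu\ge0$. Also, $\nu=0$ if and only if all mixed differences of $\log g$ in the two arguments vanish,
which is equivalent to conditional independence. The claim follows from the same two theorems.

\subsection*{Proof of Theorem~\ref{Regression}}
Choose $C$ so that $A=(B,C)^T$ is nonsingular, and let $\tilde x=Ax$. Let $\tilde V$ be the affinity scatter matrix of $(\tilde x^T,y^T)^T$ and let
$K=\tilde V^{-1}$. By equivariance and block inversion,
\[
V_{xx}^{-1}V_{xy}=A^T\tilde V_{\tilde x\tilde x}^{-1}\tilde V_{\tilde xy}=-(B,C)\,K_{\tilde xy}K_{yy}^{-1}.
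\]
Since $y\perp C^Tx\mid B^Tx$, each component of $y$ is conditionally independent of each component of $C^Tx$ given all remaining components. By
Theorem~\ref{Main}, the rows of $K_{\tilde xy}$ belonging to $C^Tx$ vanish, which proves part 1.

In part 2 the slope is thus $-(K_{ty}/K_{yy})\beta$, where $t=\beta^Tx$. The mixed differences in $(t,y)$ of the joint log-density are those of the
conditional log-density of $y$ given $t$, and so they are nonnegative. If they all vanish, the conditional density does not depend on $t$, and $y$ is
independent of $x$. Otherwise Corollary~\ref{Exact}.2 gives $K_{ty}<0$.

\subsection*{Proof of Theorem~\ref{Estim}}
For part 1, use Lemma~\ref{MProp}.5 to choose $t>0$ with $M(tI_p,\zeta)\ge3/4$. By parts 1 and 4 of that lemma,
$M(tb_n^2S_n,\hat G_n)\ge M(tb_n^2S_n,Q_n)\ge3/4$. Thus
\[
\max_\Sigma\Gamma(\Sigma,\hat G_n)\ge tb_n^2\det(S_n)^{1/p}/4 ,
\]
which is bounded away from zero over all the corrupted samples. A fraction $(n-\ell)/n>1/2$ of the original points remains and $S_n$ is bounded. So there
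are $R$ and $\beta>1/2$ with $\hat G_n(\|w\|\le R)\ge\beta$ for all these samples. The claim follows from (B).

For part 2 we verify the conditions of (C), arguing on an event of probability one. Since $G_n\to G$ weakly and $Q_n$ converges weakly to the point mass
at zero, both $\hat G_n$ and $\tilde G_n=G*Q_n$ converge weakly to $G$. Let $\hat g_n$, $\tilde g_n$ and $k_n$ be the densities of $\hat G_n$,
$\tilde G_n$ and $Q_n$.

Vapnik's relative deviation inequality \citep[see][]{AnthonyShaweTaylor} states that, for a class of sets $\cE$ with growth function $\Pi$,
\[
P\left\{G(\cE)-G_n(\cE)>\delta\sqrt{G(\cE)}\ \mbox{ for some } \cE\right\}\le4\,\Pi(2n)\,e^{-n\delta^2/4}.
\]
For ellipsoids $\Pi$ grows polynomially. By the Borel--Cantelli lemma there is a constant $C$ such that, for all large $n$,
$G(\cE)-G_n(\cE)\le C\sqrt{G(\cE)\log n/n}$ for every ellipsoid $\cE$. The sets $\{s: k_n(w-s)>\tau\}$, $0<\tau<k_n(0)$, are ellipsoids. Integrating over
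$\tau$ and using the Cauchy--Schwarz inequality, we get for all $w$
\[
\tilde g_n(w)-\hat g_n(w)\le C\sqrt{k_n(0)\,\tilde g_n(w)\log n/n}.
\]
Here $k_n(0)=O(b_n^{-p})$. On any fixed ball the Cauchy kernel $k_n$ is at least a positive constant times $b_n$, and hence so is $\tilde g_n$. Since
$nb_n^{p+1}/\log n\to\infty$, it follows that $\hat g_n\ge\{1-o(1)\}\tilde g_n$ uniformly on each ball.

Fix $\Sigma\in\cS(G)$ and let $a=\sqrt{\lambda_{\max}(\Sigma)}$. By Jensen's inequality, the integral of $(\tilde g_n)_\Sigma$ over $\|w\|>R$ is at most
$\tilde G_n(\|w\|>R-a)$. Also $M(\Sigma,\tilde G_n)\ge M(\Sigma,G)$ by Lemma~\ref{MProp}.4. Therefore, for each $R$,
\begin{eqnarray*}
M(\Sigma,\hat G_n) &\ge& \{1-o(1)\}\int_{\|w\|\le R}(\tilde g_n)_\Sigma(w)\,dw \\
 &\ge& \{1-o(1)\}\left\{M(\Sigma,G)-\tilde G_n(\|w\|>R-a)\right\}.
\end{eqnarray*}
The sequence $\tilde G_n$ is tight, so letting $n\to\infty$ and then $R\to\infty$ gives $\liminf_nM(\Sigma,\hat G_n)\ge M(\Sigma,G)$. Statement (C)
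completes the proof.

\begin{thebibliography}{99}

\bibitem[Anthony and Shawe-Taylor(1993)]{AnthonyShaweTaylor}
Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. \emph{Discrete Applied Mathematics} \textbf{47}, 207--217.

\bibitem[Baba et~al.(2004)]{Baba}
Baba, K., Shibata, R. and Sibuya, M. (2004). Partial correlation and conditional correlation as measures of conditional independence.
\emph{Australian and New Zealand Journal of Statistics} \textbf{46}, 657--664.

\bibitem[Davies(1987)]{Davies}
Davies, P. L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. \emph{Annals of Statistics} \textbf{15}, 1269--1292.

\bibitem[Dempster(1972)]{Dempster}
Dempster, A. P. (1972). Covariance selection. \emph{Biometrics} \textbf{28}, 157--175.

\bibitem[D\"umbgen et~al.(2015)]{DuembgenEtAl}
D\"umbgen, L., Pauly, M. and Schweizer, T. (2015). M-functionals of multivariate scatter. \emph{Statistics Surveys} \textbf{9}, 32--105.

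\bibitem[Eggermont and LaRiccia(1995)]{EggermontLaRiccia}
Eggermont, P. P. B. and LaRiccia, V. N. (1995). Maximum smoothed likelihood density estimation for inverse problems. \emph{Annals of Statistics} \textbf{23}, 199--220.

\bibitem[Finegold and Drton(2011)]{FinegoldDrton}
Finegold, M. and Drton, M. (2011). Robust graphical modeling of gene networks using classical and alternative $t$-distributions.
\emph{Annals of Applied Statistics} \textbf{5}, 1057--1080.

\bibitem[Joag-Dev et~al.(1983)]{JoagDevEtAl}
Joag-Dev, K., Perlman, M. D. and Pitt, L. D. (1983). Association of normal random variables and Slepian's inequality. \emph{Annals of Probability} \textbf{11}, 451--455.

\bibitem[Karlin and Rinott(1980)]{KarlinRinott}
Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions.
\emph{Journal of Multivariate Analysis} \textbf{10}, 467--498.

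\bibitem[Lauritzen(1996)]{Lauritzen}
Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford: Clarendon Press.

\bibitem[Li and Duan(1989)]{LiDuan}
Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Annals of Statistics} \textbf{17}, 1009--1052.

\bibitem[Lindsay and Yao(2012)]{LindsayYao}
Lindsay, B. G. and Yao, W. (2012). Fisher information matrix: a tool for dimension reduction, projection pursuit, independent component analysis, and more.
\emph{Canadian Journal of Statistics} \textbf{40}, 712--730.

\bibitem[Liu et~al.(2012)]{LiuEtAl}
Liu, H., Han, F., Yuan, M., Lafferty, J. and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models.
\emph{Annals of Statistics} \textbf{40}, 2293--2326.

\bibitem[Lopuha\"a and Rousseeuw(1991)]{LopuhaaRousseeuw}
Lopuha\"a, H. P. and Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices.
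\emph{Annals of Statistics} \textbf{19}, 229--248.

\bibitem[Matusita(1967)]{Matusita}
Matusita, K. (1967). On the notion of affinity of several distributions and some of its applications.
\emph{Annals of the Institute of Statistical Mathematics} \textbf{19}, 181--192.

\bibitem[Morrison et~al.(2017)]{MorrisonEtAl}
Morrison, R. E., Baptista, R. and Marzouk, Y. (2017). Beyond normality: learning sparse probabilistic graphical models in the non-Gaussian setting. arXiv:1711.00950.

\bibitem[Nordhausen and Tyler(2015)]{NordhausenTyler}
Nordhausen, K. and Tyler, D. E. (2015). A cautionary note on robust covariance plug-in methods. \emph{Biometrika} \textbf{102}, 573--588. arXiv:1404.0860.

\bibitem[Opper and Archambeau(2009)]{OpperArchambeau}
Opper, M. and Archambeau, C. (2009). The variational Gaussian approximation revisited. \emph{Neural Computation} \textbf{21}, 786--792.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
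Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} \textbf{34}, 335--343.

\bibitem[Rossell and Zwiernik(2020)]{RossellZwiernik}
Rossell, D. and Zwiernik, P. (2020). Dependence in elliptical partial correlation graphs. arXiv:2004.13779.

\bibitem[Shah and Peters(2020)]{ShahPeters}
Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} \textbf{48}, 1514--1538.

\bibitem[Simons(1977)]{Simons}
Simons, G. (1977). An unexpected expectation. \emph{Annals of Probability} \textbf{5}, 157--158.

\bibitem[Stoker(1986)]{Stoker}
Stoker, T. M. (1986). Consistent estimation of scaled coefficients. \emph{Econometrica} \textbf{54}, 1461--1481.

\bibitem[Virta(2018)]{Virta}
Virta, J. (2018). On characterizations of the covariance matrix. arXiv:1810.01147, revised version.

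\bibitem[Vogel and Fried(2011)]{VogelFried}
Vogel, D. and Fried, R. (2011). Elliptical graphical modelling. \emph{Biometrika} \textbf{98}, 935--951.

\end{thebibliography}

\end{document}
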